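# FINITE LENGTH OF THE AUXILIARY PRINCIPLE METHOD FOR MONOTONE MIXED EQUILIBRIUM PROBLEMS IN FINITE DIMENSIONS: A SPECTRAL CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the auxiliary principle method, with a symmetric linear auxiliary operator, for monotone mixed equilibrium problems in a finite-dimensional space. We determine when the total length of the iterates is bounded by a constant times the initial distance to the solution set, uniformly over step parameters, starting points and solvable linear perturbations. This happens if and only if the eigenvalues of the linearized problem lie, almost everywhere, in a fixed sector of half-angle less than $\pi/2$. Neither a potential nor strong monotonicity is needed. As applications, we obtain finite length for solvable problems governed by angle-bounded operators, for the full sweeps of cyclic projections onto any finite number of closed convex sets when a sweep has a fixed point, and for the Chambolle–Pock method when the primal function is strongly convex and a saddle point exists.

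*2020 Mathematics Subject Classification.* Primary: 47H05, 47J25, 49J40; Secondary: 52A41, 90C33.

*Key words and phrases.* Mixed equilibrium problem, auxiliary principle technique, finite length, sectorial operator, cyclic projections.

## 1. Introduction

Convex minimization, saddle point problems and variational inequalities can all be written in the form

$$\text{(EP)}\qquad \text{find } \bar w\in K \text{ such that } \Phi(\bar w,v)\ge 0 \text{ for all } v\in K,$$

where $K$ is a closed convex subset of a space $E$; see Blum-Oettli [3]. Chadli-Pany-Mohapatra [6] studied the mixed problem of finding $\bar w\in K$ such that

$$\Phi_y(\bar w,v):=\psi(y,\bar w,v)+\varphi(\bar w,v)-\varphi(\bar w,\bar w)\ge0\quad\text{for all } y,v\in K. \tag{1}$$

Given a strongly positive linear operator $T:E\to E^*$ and parameters $\rho_n>0$, their method computes $w_n\in K$ from

$$\rho_n\Phi_y(w_n,v)+\big(T(v-w_n)\big)(w_n-w_{n-1})\ge0\quad\text{for all }y,v\in K. \tag{2}$$

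Their convergence proof uses strong monotonicity to show that the steps contract, so that the *length* $\sum_n\|w_n-w_{n-1}\|$ is finite. Under monotonicity alone, with $T$ symmetric, the classical estimates control only the sum of the squares of the steps [5]. We ask what is really needed to control the length.

The known results that need no growth condition or error bound come from convex minimization. Manselli-Pucci [17] bounded the length of steepest descent curves of quasiconvex functions on $\mathbb R^d$. Daniilidis-David-Durand-Cartagena-Lemenant [10] did so for all self-contracted curves, and hence for the proximal sequences of a convex function; see [11, 20] for extensions. Böhm-Daniilidis [4] applied this to the proximal gradient method, to averaged projections, and to alternating projections onto two sets. Cyclic projections onto three or more sets are mentioned in [4] but are not covered there; for linear subspaces see [14]. Self-contractedness is lost once the orbits can spiral, which already happens for linear monotone operators in the plane.

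Our aim is to give a necessary and sufficient condition when $\dim E=d<\infty$ and $T$ is symmetric. The graph of the maximal monotone operator associated with the problem has a tangent space almost everywhere, and so has eigenvalues $\mu$ almost everywhere. We prove that

$$|\operatorname{Im}\mu|\le\sigma\operatorname{Re}\mu\ \text{ a.e.}\quad\Longrightarrow\quad \sum_{n\ge1}|w_n-w_{n-1}|\le C(d,\sigma)\operatorname{dist}(w_0,S)$$

for all parameters $\rho_n>0$, where the solution set $S$ is assumed nonempty and distances are measured in the norm defined by $T$. Conversely, a length bound that is uniform over parameters, starting points and solvable linear perturbations forces such an eigenvalue condition.

Convex minimization satisfies the condition with $\sigma=0$. The condition also holds for all angle-bounded operators and for some operators that are not angle-bounded. To our knowledge, the length bound is new even for 3-cyclically monotone operators and for cyclic projections onto three general convex sets.

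The linear model for the result is the theory of Ritt operators, in which a resolvent bound is equivalent to power boundedness together with $\|R^{n+1}-R^n\|=O(1/n)$; see [16, 19]. In a first step, we prove a nonlinear resolvent inequality. In a second step, we deduce by Fourier analysis that an orbit cannot curl up while its speed stays within a factor of two. A lemma on lower envelopes of affine functions then allows us to sum over all speeds.

Section 2 contains the definitions. The length estimates are proved in Section 3 and the characterization in Section 4. Section 5 gives the applications, and Section 6 compares the results with earlier work.

## 2. Preliminaries

Throughout, $E$ has dimension $d<\infty$ and $T$ is symmetric and strongly positive. We give $E$ the inner product $\langle u,v\rangle=(Tu)(v)$, with norm $|\cdot|$, and identify it with Euclidean $\mathbb R^d$. The same symbols denote the Hermitian product and norm on $\mathbb C^d$. For real random vectors, $\operatorname{Cov}(x,g)=\mathbb E\langle x-\mathbb Ex,g-\mathbb Eg\rangle$ and $\operatorname{Var}x=\operatorname{Cov}(x,x)$.

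**Definition 2.1.** Let $K\subset E$ be nonempty, closed and convex. A bifunction $\Phi:K\times K\to\mathbb R$ is said to be *standard* if, for all $u,v,w\in K$,

(i) $\Phi(w,w)=0$ and $\Phi(w,v)+\Phi(v,w)\le0$;

(ii) $\Phi(w,\cdot)$ is convex and lower semicontinuous;

(iii) $\limsup_{t\downarrow0}\Phi(tu+(1-t)w,v)\le\Phi(w,v)$.

We put $A_\Phi w=\{g\in E:\Phi(w,v)\ge\langle g,v-w\rangle\ \forall v\in K\}$ for $w\in K$, and $A_\Phi w=\emptyset$ otherwise.

**Lemma 2.2** ([3, 8]). *If $\Phi$ is standard, $u\in E$ and $\rho>0$, there is a unique $w\in K$ such that $\rho\Phi(w,v)+\langle v-w,w-u\rangle\ge0$ for all $v\in K$.*

This inequality means that $u\in w+\rho A_\Phi w$. By Minty's theorem [18], the monotone operator $A_\Phi$ is therefore maximal. Its zeros are the solutions of (EP).

For a maximal monotone operator $A$, write $J_\rho=(I+\rho A)^{-1}$ and $J=J_1$. We recall that $J_\rho$ is firmly nonexpansive, that $2J_\rho-I$ is nonexpansive, and that $(J_\rho,(I-J_\rho)/\rho)$ is a bi-Lipschitz bijection of $E$ onto the graph $\operatorname{gph}A$. In particular, $J$ is differentiable almost everywhere.

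**Definition 2.3.** At a point $p$ where $J$ is differentiable, let
$$\mathcal T_p=\{(DJ(p)\xi,\ \xi-DJ(p)\xi):\xi\in\mathbb C^d\}.$$
A number $\mu\in\mathbb C$ is an *eigenvalue of $A$ at $p$* if $(X,\mu X)\in\mathcal T_p$ for some $X\ne0$. For $\sigma\ge0$, the operator $A$ is said to be *$\sigma$-spectrally sectorial* if, for almost every $p$, every eigenvalue at $p$ satisfies $|\operatorname{Im}\mu|\le\sigma\operatorname{Re}\mu$.

**Remark 1.** Any bi-Lipschitz bijection $\Psi=(\Psi_1,\Psi_2):\mathbb R^d\to\operatorname{gph}A$ may be used in this definition. Indeed, $h=\Psi_1+\Psi_2$ is a bi-Lipschitz bijection of $\mathbb R^d$, so $h$ and $h^{-1}$ preserve null sets. Since $\Psi=(J,I-J)\circ h$, the chain rule gives $D\Psi(s)\mathbb C^d=\mathcal T_{h(s)}$ for almost every $s$.

Consequently, for Lipschitz $A:E\to E$ the definition concerns the ordinary eigenvalues of $DA$. Also, it is unchanged when $A$ is replaced by $x\mapsto\alpha A(\beta x)-b$ with $\alpha,\beta>0$ and $b\in E$.

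There is a useful sufficient condition that involves no derivatives. Let $\zeta=e^{2\pi i/3}$. The *coefficient* of a triple $x_0,x_1,x_2\in E$ is $X=\frac23\sum_j\zeta^{-j}x_j$. Thus $x_j=\bar x+\operatorname{Re}(\zeta^jX)$, where $\bar x$ is the mean of the triple.

**Definition 2.4.** (i) For $0\le\theta<1$, a bifunction $\Phi$ is said to be *$\theta$-cyclic* if, for all $u,v,w\in K$,
$$\Phi(u,v)+\Phi(v,w)+\Phi(w,u)+\theta\,[\Phi(v,u)+\Phi(w,v)+\Phi(u,w)]\le0 .$$

(ii) An operator $A$ satisfies the *three-point condition* with constant $\sigma$ if, for any three points $(x_j,g_j)\in\operatorname{gph}A$, the coefficients $X$ of $(x_j)$ and $G$ of $(g_j)$ satisfy $|\operatorname{Im}\langle G,X\rangle|\le\sigma\operatorname{Re}\langle G,X\rangle$.

In (i), $\theta=0$ is 3-cyclic monotonicity, while the excluded value $\theta=1$ would give plain monotonicity.

**Lemma 2.5.** (i) *If $\Phi$ is standard and $\theta$-cyclic, then $A_\Phi$ satisfies the three-point condition with $\sigma=\sqrt3\,(1+\theta)/(1-\theta)$.*

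(ii) *A maximal monotone operator satisfying the three-point condition with constant $\sigma$ is $\sigma$-spectrally sectorial.*

*Proof.* With indices taken modulo 3, direct expansion gives
$$c_\pm:=\sum_j\langle g_j,x_{j\pm1}-x_j\rangle=\tfrac34\big(-3\operatorname{Re}\langle G,X\rangle\pm\sqrt3\operatorname{Im}\langle G,X\rangle\big).$$
Since $\langle g_j,x_l-x_j\rangle\le\Phi(x_j,x_l)$, we have $c_\pm+\theta c_\mp\le0$, and (i) follows.

For (ii), use the graph points $(Jp_j,p_j-Jp_j)$ with $p_j=p+t\operatorname{Re}(\zeta^j\xi)$. As $t\downarrow0$, their coefficients divided by $t$ tend to $(DJ(p)\xi,\xi-DJ(p)\xi)$. Hence the inequality of Definition 2.4(ii) holds on $\mathcal T_p$. Apply it to $(X,\mu X)$. $\square$

**Remark 2.** A monotone operator is *angle-bounded* (see [1]) if there is $a\ge0$ such that $\langle g_0-g_1,x_1-x_2\rangle\le a\langle g_0-g_2,x_0-x_2\rangle$ on its graph. Then $c_\pm\le-a(c_++c_-)$, so the three-point condition holds.

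**Example.** The monotone matrix $\begin{pmatrix}1&1\\-1&0\end{pmatrix}$ has eigenvalues $(1\pm i\sqrt3)/2$, so it is $\sqrt3$-spectrally sectorial. For $X=(it,1)$ we get $\langle AX,X\rangle=t^2-2it$. Letting $t\to0$ shows that it satisfies no three-point condition, and so it is not angle-bounded.

## 3. Length estimates

In this section, $A$ is maximal monotone and $\sigma$-spectrally sectorial. We first turn the pointwise assumption into a global inequality. The proof uses the observation, going back to Zarantonello [21], that a nonexpansive map is nearly affine wherever it is nearly isometric.

**Lemma 3.1.** *Let $(x,g)$ be a random point of $\operatorname{gph}A$ taking finitely many values. Let $k$ be a complex random variable on the same probability space with $\mathbb Ek=0$ and $|k|\le1$. Put $X=\mathbb E(kx)$ and $G=\mathbb E(kg)$. Then, for every $\omega>0$,*
$$|G|\le C(d,\sigma)\Big(|G+i\omega X|+\sqrt{\omega\operatorname{Cov}(x,g)}\Big). \tag{3}$$

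*Proof.* Let $\tau=1/\omega$ and $\Gamma=2J_\tau-I$. By Remark 1, the eigenvalues of $D\Gamma$ lie almost everywhere in the compact set
$$\{-1\}\cup\Big\{\tfrac{1-\nu}{1+\nu}:\ \operatorname{Re}\nu\ge0,\ |\operatorname{Im}\nu|\le\sigma\operatorname{Re}\nu\Big\},$$
which does not contain $i$. Hence $|\det(D\Gamma-iI)|$ is bounded below, while $\|D\Gamma-iI\|\le2$. It follows that there is $c=c(d,\sigma)>0$ such that, almost everywhere,
$$|(D\Gamma-iI)\xi|\ge c|\xi|\quad\text{for all }\xi\in\mathbb C^d. \tag{4}$$

Put $p=x+\tau g$ and $q=x-\tau g=\Gamma(p)$. Let $P=X+\tau G$ and $Q=X-\tau G$, and define $\delta,\varepsilon\ge0$ by
$$\delta=|Q-iP|=\sqrt2\,\tau|G+i\omega X|,\qquad \varepsilon^2=\operatorname{Var}p-\operatorname{Var}q=4\tau\operatorname{Cov}(x,g).$$
Since $2\tau|G|=|P-Q|\le2|P|+\delta$, it suffices to prove that $|P|\le C(\delta+\varepsilon)$. We may assume $|P|>\delta$.

Denote the real and imaginary parts of $k,P,Q$ by subscripts 1 and 2. For $s\in[-\frac12,\frac12]^2$, consider the probability measure with density $1+s_1k_1+s_2k_2\in[0,2]$. Under it, $p$ and $q$ have means
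$$p_s=\mathbb Ep+s_1P_1+s_2P_2,\qquad q_s=\mathbb Eq+s_1Q_1+s_2Q_2.$$
Averaging $|\Gamma(p_s)-q|^2\le|p_s-p|^2$ under this measure gives
$$|\Gamma(p_s)-q_s|^2\le\operatorname{Var}_sp-\operatorname{Var}_sq\le4\varepsilon^2 .$$
For the last inequality, note that the difference of the variances is half the mean of the nonnegative quantity $|p-p'|^2-|q-q'|^2$ over two independent copies, and that the product density is at most 4.

By Fubini's theorem, there are arbitrarily small $y\in E$ such that $M(s)=D\Gamma(p_s+y)$ exists and satisfies (4) for almost every $s$. Put $e=2\varepsilon+|y|$. The Lipschitz map $s\mapsto\Gamma(p_s+y)$ stays within $e$ of $q_s$ and has partial derivatives $M(s)P_j$. Hence $|\int M(s)P_j\,ds-Q_j|\le2e$ for $j=1,2$. Since $\|M(s)\|\le1$, expanding the square gives
$$\int|M(s)P-Q|^2ds\le|P|^2-|Q|^2+8e|Q|\le(2\delta+16e)|P|.$$
By (4) we obtain $c|P|\le\delta+\sqrt{(2\delta+16e)|P|}$. Therefore $|P|\le C(\delta+e)$, and we let $y\to0$. $\square$

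The next lemma says that a piece of orbit with nearly constant speed has length comparable to its diameter.

**Lemma 3.2.** *Let $(x_n,g_n)\in\operatorname{gph}A$ for $0\le n\le N$. Suppose that $x_{n-1}-x_n=\rho_n\gamma_n$, where $\rho_n>0$ and $\gamma_n\in\{g_{n-1},g_n\}$. Suppose also that, for some $V,\kappa>0$,*
$$|g_n|\le V,\qquad|\gamma_n|\ge V/2,\qquad\sum_{n=1}^N|g_n-g_{n-1}|^2\le\kappa V^2 .$$
*Then $V\sum_{n=1}^N\rho_n\le C(d,\sigma,\kappa)\operatorname{diam}\{x_0,\dots,x_N\}$.*

*Proof.* By Remark 1, we may rescale so that $V=1$ and $\sum\rho_n=1$. Constants $C$ depend only on $d,\sigma,\kappa$. Let $t_n=\rho_1+\dots+\rho_n$, and let $x(t)$ and $g(t)$ be the piecewise linear interpolants of $x_n$ and $g_n$ at the times $t_n$. Put $\gamma(t)=\gamma_n$ on the $n$th *step* $(t_{n-1},t_n)$, and $\gamma=0$ outside $[0,1]$. Then $x'=-\gamma$ almost everywhere on $[0,1]$.

Fix $\omega\ge1$, and put $\Lambda=\omega^{1/10}$ and $h=\Lambda^{-9}$. Take a fixed smooth function $\chi\ge0$, supported in $[0,1]$, with integral 1. Define
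$$\beta(s)=\frac{\chi(s/h)e^{i\omega s}}{i\omega h},\qquad k=\beta'.$$
Then
$$\int k=0,\qquad |k|\le C/h,\qquad\|k-i\omega\beta\|_{L^1}\le C/\Lambda. \tag{5}$$
We claim that
$$\int_{\mathbb R}|k*\gamma|^2\le C\Lambda^{-2}. \tag{6}$$

Call the $n$th step *long* if $\rho_n>\Lambda^{-6}$, and *short* otherwise. Let $\mathcal B$ be the set of $t$ for which $W_t=[t-h,t]$ contains 0, 1, or an endpoint of a long step. There are at most $\Lambda^6$ long steps, so $|\mathcal B|\le4\Lambda^{-3}$. Let $\mathcal G$ be the set of $t\notin\mathcal B$ for which $W_t$ lies in $(0,1)$ and meets only short steps.

If $t\notin\mathcal B\cup\mathcal G$, then $\gamma$ is constant on $W_t$, and so $k*\gamma(t)=0$. Since $|k*\gamma|\le C$ everywhere, it remains to estimate the integral over $\mathcal G$.

For $t\in\mathcal G$, choose $S$ uniformly in $W_t$. Given $S=(1-\lambda)t_{n-1}+\lambda t_n$, choose the graph point $(x_n,g_n)$ with probability $\lambda$, and $(x_{n-1},g_{n-1})$ otherwise. Let $c(t)$ be the covariance of the two components of this random point. We apply Lemma 3.1 to a fixed multiple of $hk(t-S)$. Up to that multiple,
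$$X=k*x(t)=-\beta*\gamma(t),\qquad G=k*g(t),$$
and hence $G+i\omega X=k*(g-\gamma)(t)+(k-i\omega\beta)*\gamma(t)$. Writing $e(t)=h^{-1}\int_{W_t}|g-\gamma|$, we deduce from (3) and (5) that
$$|k*\gamma(t)|^2\le C\big(\Lambda^{-2}+e(t)^2+\omega c(t)\big). \tag{7}$$

On the $n$th step, $|g-\gamma|\le|g_n-g_{n-1}|$. Therefore
$$\int_{\mathcal G}e^2\le\sum_{\text{short}}\rho_n|g_n-g_{n-1}|^2\le\kappa\Lambda^{-6},\qquad\int_{\mathcal G}e\le\sqrt\kappa\,\Lambda^{-3}. \tag{8}$$

To estimate $c(t)$, put $m_n=\langle g_{n-1}-g_n,\gamma_n\rangle$. Monotonicity gives $m_n\ge0$. Moreover,
$$2m_n\le|g_{n-1}|^2-|g_n|^2+|g_n-g_{n-1}|^2,$$
so $\sum m_n\le C$. Let $m(s)=\rho_nm_n$ on the $n$th step. Conditioning on $S$, and using $|x(S)-\mathbb Ex(S)|\le h$, we get
$$c(t)\le\operatorname{Cov}(x(S),\gamma(S))+h\,e(t)+\mathbb E\,m(S). \tag{9}$$
The integral of the last term over $\mathcal G$ is at most $\sum_{\text{short}}\rho_n^2m_n\le C\Lambda^{-12}$. By (8), the same bound holds for the middle term.

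For the first term, define $\nu(t)=\operatorname{Var}x(S)$ for all $t\in[h,1]$, with $S$ uniform in $W_t$. This is a Lipschitz function with $0\le\nu\le h^2$, and
$$\nu'(t)=-2\operatorname{Cov}(x(S),\gamma(S)).$$
Thus $|\nu'|\le2h$, and $\nu'=0$ outside $\mathcal B\cup\mathcal G$. It follows that $-\int_{\mathcal G}\nu'\le h^2+2h|\mathcal B|\le C\Lambda^{-12}$.

Consequently $\omega\int_{\mathcal G}c\le C\Lambda^{-2}$. Together with (7) and (8), this proves (6).

With $\hat f(\xi)=\int f(s)e^{-i\xi s}ds$, we have $\hat k(\xi)=(\xi/\omega)\hat\chi(h(\xi-\omega))$. Hence $|\hat k|\ge\cos1$ on $[\omega,\omega+1/h]$, and Plancherel's theorem gives
$$\int_\omega^{\omega+\omega^{9/10}}|\hat\gamma|^2\le C\omega^{-1/5}\qquad(\omega\ge1).$$
For $\Omega\ge1$, the interval $[\Omega,2\Omega]$ is covered by at most $2\Omega^{1/10}$ such intervals with $\omega\ge\Omega$. Summing dyadically, and using that $\gamma$ is real, we obtain
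$$\int_{|\xi|\ge\Omega}|\hat\gamma|^2\le C\Omega^{-1/10}.$$
On the other hand, $\int|\hat\gamma|^2=2\pi\int|\gamma|^2\ge\pi/2$. So $\int_{-\Omega}^\Omega|\hat\gamma|^2\ge1$ for some $\Omega=\Omega(d,\sigma,\kappa)$. Integration by parts gives $|\hat\gamma(\xi)|\le(1+|\xi|)\operatorname{diam}\{x_n\}$, so the diameter is bounded below, as required. $\square$

We now need to add up the pieces corresponding to different speeds. The following lemma does not involve $A$. The telescoping integral in its proof is a relative of the mean width argument of [17, 10].

**Lemma 3.3.** *For every $d\ge0$ there are $\alpha_d,\beta_d\ge1$ with the following property. Let $U$ be a compact convex subset of a unit ball in $\mathbb R^d$, let $f_1,\dots,f_N$ be affine functions on $\mathbb R^d$, and let $F:U\to\mathbb R$ be bounded and concave. Suppose that $u_i\in U$, $a_i\ge0$ and $W\ge0$ satisfy*
$$f_i(u_i)+a_i\le\min\{f_{i+1},\dots,f_N,F\}(u_i),\qquad F\le f_i+W\ \text{ on }U$$
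*for all $i$. Put $L=\sum_{i<N}|\nabla f_{i+1}-\nabla f_i|$. Then, for $0<\varepsilon\le1$,*
$$\sum_ia_i\le\varepsilon L+\alpha_d\,\varepsilon^{-\beta_d}\,W. \tag{10}$$

*Proof.* We use induction on $d$. For $d=0$, telescoping gives $\sum a_i\le W$.

Let $d\ge1$. Put $C'=\alpha_{d-1}(\varepsilon/2)^{-\beta_{d-1}}$ and $\eta=\varepsilon/(10C')$. Define $F_{N+1}=F$ and $F_i=\min\{f_i,F_{i+1}\}$ on $U$.

Call a set of indices *thin* if the corresponding points $u_i$ lie within $\eta$ of an affine hyperplane. Going from left to right, divide $\{1,\dots,N\}$ into consecutive blocks, closing a block as soon as it ceases to be thin. Only the last block can be thin. For a block $I=\{p,\dots,q\}$, put
$$L_I=\sum_{p\le i<q}|\nabla f_{i+1}-\nabla f_i|,\qquad W_I=\sup_U(F_{q+1}-F_p).$$
Then $\sum_I L_I\le L$ and $a_q\le W_I\le W$.

We first show that
$$\sum_{i\in I}a_i\le\tfrac\varepsilon2L_I+C'(W_I+3\eta L_I)+W_I. \tag{11}$$
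For this purpose, subtract $f_p$ from all the functions, so that $|\nabla f_i|\le L_I$ for $i\in I$. The points $u_p,\dots,u_{q-1}$ lie in $U'=\{u\in U:\operatorname{dist}(u,H)\le\eta\}$ for some hyperplane $H$. Let $\pi$ be the orthogonal projection onto $H$, and define
$$\tilde f_i=f_i|_H+\eta\sum_{p\le j<i}|\nabla f_{j+1}-\nabla f_j|,\qquad\tilde F(v)=2\eta L_I+\sup_{u\in U',\ \pi u=v}F_{q+1}(u).$$
The function $\tilde F$ is bounded and concave on $\pi U'$. For $p\le i<j<q$,
$$(\tilde f_j-\tilde f_i)(\pi u_i)\ge(f_j-f_i)(u_i)\ge a_i.$$
For $p\le i<q$ we also have $\tilde f_i(\pi u_i)\le f_i(u_i)+2\eta L_I$, so that $\tilde F(\pi u_i)\ge\tilde f_i(\pi u_i)+a_i$. Finally, $\tilde F\le\tilde f_i+W_I+3\eta L_I$ on $\pi U'$. The induction hypothesis in $H$, together with $a_q\le W_I$, gives (11).

Next we estimate $\sum_IW_I$. Consider a block that is not thin and has $W_I>\eta L_I$. We can select $d+1$ of its points $u_i$ successively, each at distance greater than $\eta$ from the affine hull of the preceding ones. They span a simplex $\Delta\subset U$ of volume at least $\eta^d/d!$.

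Choose $u^*\in U$ with $(F_{q+1}-F_p)(u^*)\ge W_I/2$. Then $F_p(u^*)=f_m(u^*)=\min_{i\in I}f_i(u^*)$ for some $m\in I$, and so $f_i-f_m\ge-2L_I$ on $U$ for every $i\in I$. Since $F_{q+1}(u_i)\ge f_i(u_i)$, the concave function $F_{q+1}-f_m$ is at least $-2L_I$ on $\Delta$. With $\lambda=\eta/16$, we therefore have
$$F_{q+1}-F_p\ge F_{q+1}-f_m\ge(1-\lambda)\frac{W_I}2-2\lambda L_I\ge\frac{W_I}4\quad\text{on }(1-\lambda)u^*+\lambda\Delta .$$
Hence
$$\int_U(F_{q+1}-F_p)\ge\frac{W_I}{4\,d!}\Big(\frac{\eta^2}{16}\Big)^d .$$
Over all blocks, these integrals are nonnegative and add up to $\int_U(F-F_1)\le2^dW$. Taking account of the remaining blocks, we obtain
$$\sum_IW_I\le\eta L+\big(1+4\,d!\,32^d\eta^{-2d}\big)W.$$
Summing (11) now gives
$$\sum_ia_i\le\big(\tfrac\varepsilon2+5C'\eta\big)L+2C'\big(1+4\,d!\,32^d\eta^{-2d}\big)W.$$
The coefficient of $L$ equals $\varepsilon$, and that of $W$ is bounded by a constant times a power of $1/\varepsilon$. $\square$

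**Theorem 3.4.** *Let $A$ be maximal monotone and $\sigma$-spectrally sectorial on $\mathbb R^d$, with $A^{-1}0\neq\emptyset$. Let $x_0\in\mathbb R^d$, and suppose that one of the following holds:*

(a) *$x_n=J_{\rho_n}x_{n-1}$, with arbitrary $\rho_n>0$; in this case put $\kappa=1$;*

(b) *$x_n=Rx_{n-1}$, where $A=I-R$ and $R:\mathbb R^d\to\mathbb R^d$ is averaged, that is, for some $\kappa>0$ and all $x,x'$,*
$$|Ax-Ax'|^2\le\kappa\big(|x-x'|^2-|Rx-Rx'|^2\big). \tag{12}$$

*Then*
$$\sum_{n\ge1}|x_n-x_{n-1}|\le C(d,\sigma,\kappa)\operatorname{dist}(x_0,A^{-1}0).$$

*Proof.* In case (a), put $g_n=\gamma_n=(x_{n-1}-x_n)/\rho_n$. In case (b), put $\rho_n=1$, $g_n=Ax_n$ and $\gamma_n=g_{n-1}$. In both cases $g_n\in Ax_n$ and $x_{n-1}-x_n=\rho_n\gamma_n$ for $n\ge1$. Monotonicity in case (a), and (12) in case (b), give
$$|g_{n+1}-g_n|^2\le\kappa(|g_n|^2-|g_{n+1}|^2),\qquad|\gamma_{n+1}|\le|g_n|\le|\gamma_n|\qquad(n\ge1). \tag{13}$$
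Since $J_{\rho_n}$ and $R$ are nonexpansive, we also have
$$|x_n-y|\le|x_{n-1}-y|+\rho_n|g|\quad\text{for all }(y,g)\in\operatorname{gph}A. \tag{14}$$
Fix $z\in A^{-1}0$ and put $D=|x_0-z|$. By (14), $|x_n-z|\le D$ for all $n$.

By (13), it suffices to bound $L=\sum_{n\le N}|x_n-x_{n-1}|$ when $\gamma_N\ne0$. Divide $\{1,\dots,N\}$ into consecutive nonempty blocks $I_1,I_2,\dots$ such that $V_i/2<|\gamma_n|\le V_i$ on $I_i$, where $V_1>V_2>\cdots$ are integer powers of 2. For $I_i=\{a,\dots,b\}$, define
$$\xi_i=x_{a-1},\qquad s_i=\sum_{n<a}|x_n-x_{n-1}|,\qquad H_i=\sum_{n\in I_i}\rho_n,\qquad y_i=J_{H_i}\xi_i,\qquad r_i=|y_i-\xi_i|.$$

Applying (14) to the graph point $(y_i,(\xi_i-y_i)/H_i)$, we see that $x_{a-1},\dots,x_b$ lie within $2r_i$ of $y_i$. By (13), Lemma 3.2 applies to $x_a,\dots,x_b$ when $b>a$. For the first step of the block, $V_i\rho_a\le2|x_a-x_{a-1}|\le 8r_i$. Thus there is $C_1=C_1(d,\sigma,\kappa)\ge1$ such that
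$$V_iH_i\le C_1r_i,\qquad\text{and hence}\qquad L\le C_1\sum_ir_i. \tag{15}$$

In particular $r_i>0$. Put $u_i=(y_i-\xi_i)/r_i$. By monotonicity,
$$\langle u_i,x-y_i\rangle\ge-\frac{H_i}{r_i}\,|g|\,|x-y_i|\quad\text{for all }(x,g)\in\operatorname{gph}A. \tag{16}$$
Taking $(x,g)=(z,0)$ gives $\langle u_i,z-\xi_i\rangle\ge r_i$.

Let $M$ be an integer so large that $\eta:=C_12^{1-M}\le1/2$. If $j\ge i+M$, then $\xi_j$ is the last point of block $j-1$. By (13), $A\xi_j$ contains a vector of norm at most $V_{j-1}\le2^{1-M}V_i$. It follows from (15) and (16) that
$$\langle u_i,\xi_j-\xi_i\rangle\ge r_i-\eta\big(r_i+|\xi_j-\xi_i|\big)\ge\frac{r_i}2-\eta(s_j-s_i).$$

We can therefore apply Lemma 3.3 to each residue class of indices modulo $M$, with $U$ the unit ball and
$$f_i(u)=\langle u,\xi_i\rangle+\eta s_i,\qquad F(u)=\langle u,z\rangle+\eta L,\qquad a_i=r_i/2,\qquad W=D+\eta L.$$
In each class, the variation of the gradients $\xi_i$ is at most $L$. Adding the resulting inequalities and using (15), we get
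$$L\le2C_1M\big[\varepsilon L+\alpha_d\varepsilon^{-\beta_d}(D+\eta L)\big].$$
Take $\varepsilon=1/(8C_1M)$. Then $C_2:=2C_1M\alpha_d\varepsilon^{-\beta_d}$ grows polynomially in $M$, whereas $\eta$ decreases exponentially. So we can fix $M=M(d,\sigma,\kappa)$ with $C_2\eta\le1/4$. This yields $L\le L/2+C_2D$, which completes the proof. $\square$

**Remark 3.** The same bound holds for the trajectories of $x'\in-Ax$. Indeed, $x(t)=\lim_{\rho\downarrow0}J_\rho^{\lfloor t/\rho\rfloor}x(0)$ by [9], so the bound in case (a) passes to every inscribed polygon.

## 4. Finite length of the auxiliary principle iterates

Let $\Phi$ be standard. For $b\in E$, put $\Phi^b(w,v)=\Phi(w,v)-\langle b,v-w\rangle$. The solution set of the corresponding equilibrium problem is $S_b=A_\Phi^{-1}b$. For this problem, the method (2) reads as follows.

**Algorithm (A):**

*Step 0:* Choose $w_0\in K$ and positive numbers $\rho_1,\rho_2,\dots$ Set $n:=1$.

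*Step 1:* Find $w_n\in K$ such that
$$\rho_n\Phi^b(w_n,v)+\langle v-w_n,w_n-w_{n-1}\rangle\ge0\quad\text{for all }v\in K.$$
Increase $n$ by one and repeat Step 1.

The following theorem is our main result.

**Theorem 4.1.** *Let $E$ be finite-dimensional, let $T$ be symmetric and strongly positive, and let $\Phi$ be standard. The following statements are equivalent:*

(i) *$A_\Phi$ is $\sigma$-spectrally sectorial for some $\sigma\ge0$.*

(ii) *There is $C$ such that, for every $b$ with $S_b\ne\emptyset$, every $w_0\in K$ and all parameters $\rho_n>0$, Algorithm (A) satisfies*
$$\sum_{n\ge1}|w_n-w_{n-1}|\le C\operatorname{dist}(w_0,S_b).$$

(iii) *There is $C$ such that, for all data as in (ii) and all $n\ge1$,*
$$\frac{|w_n-w_{n-1}|}{\rho_n}\le\frac{C\operatorname{dist}(w_0,S_b)}{\rho_1+\dots+\rho_n}.$$

*If (i) holds, $C$ can be chosen to depend only on $d$ and $\sigma$. If (ii) or (iii) holds, one can take $\sigma=eC$.*

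*Proof.* The iterates form a proximal sequence of $A_\Phi-b$. Hence (i) implies (ii), by Remark 1 and Theorem 3.4. By (13), the quotients $|w_n-w_{n-1}|/\rho_n$ are nonincreasing, so (ii) implies (iii) with the same constant.

Assume (iii). By Remark 1, almost every $p$ has the following property. With $z=Jp$ and $b=p-Jp$, for every $\rho\in\{1,\frac12,\frac13,\dots\}$ the derivative $M=DJ_\rho(z+\rho b)$ exists, and
$$\mathcal T_p=\{(M\xi,(\xi-M\xi)/\rho):\xi\in\mathbb C^d\}.$$
Fix such a $p$ and such a $\rho$. Then $z\in S_b$. For $\rho_n\equiv\rho$, Algorithm (A) iterates the nonexpansive map $R(w)=J_\rho(w+\rho b)$, which fixes $z$ and has derivative $M$ there.

Apply (iii) with $w_0=R(z+s\xi)\in K$, where $\xi\in E$. Dividing by $s$ and letting $s\downarrow0$ gives
$$n\|M^n(I-M)\|\le C\qquad(n\ge1).$$
If $\mu$ is an eigenvalue of $A_\Phi$ at $p$, then $1/(1+\rho\mu)$ is an eigenvalue of $M$. Therefore
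$$n\rho|\mu|\,|1+\rho\mu|^{-n-1}\le C.$$
Taking $n=\lfloor t/\rho\rfloor$ and letting $\rho\to0$, we obtain $t|\mu|e^{-t\operatorname{Re}\mu}\le C$ for all $t>0$. If $\mu\neq0$, this forces $\operatorname{Re}\mu>0$, and the choice $t=1/\operatorname{Re}\mu$ gives $|\mu|\le eC\operatorname{Re}\mu$. This proves (i). $\square$

For the trifunction problem (1), the spectral condition is needed for only one value of $y$.

**Theorem 4.2.** *Let $E$ and $T$ be as in Theorem 4.1. Suppose that*

(i) *every $\Phi_y$ is standard, and the solution set $S$ of (1) is nonempty;*

(ii) *$A_{\Phi_{y_0}}$ is $\sigma$-spectrally sectorial for some $y_0\in K$.*

*Then every sequence satisfying (2) has length at most $C(d,\sigma)\operatorname{dist}(w_0,S)$. If moreover $t_n=\rho_1+\dots+\rho_n\to\infty$, then its limit solves (1), and $|w_n-w_{n-1}|/\rho_n=o(1/t_n)$.*

*Proof.* The length bound follows from Theorem 3.4 applied to $A_{\Phi_{y_0}}$, whose zero set contains $S$. Put $g_n=(w_{n-1}-w_n)/\rho_n$. By (13), for $n>m$,
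$$(t_n-t_m)|g_n|\le\sum_{j>m}|w_j-w_{j-1}|.$$
Letting $n\to\infty$ and then $m\to\infty$ shows that $t_n|g_n|\to0$. For every $y$ we have $g_n\in A_{\Phi_y}w_n$, and the graph of $A_{\Phi_y}$ is closed. So the limit of $(w_n)$ is a zero of every $A_{\Phi_y}$. $\square$

**Remark 4.** Finite dimension cannot be dropped, even for convex minimization. Güler [13] constructed a proximal sequence in Hilbert space that converges weakly but not in norm, and so has infinite length.

## 5. Applications to mixed problems and splitting methods

We begin with a class of mixed problems for which the constant does not depend on $T$.

**Corollary 1.** *Let $\psi$ be a standard $\theta$-cyclic bifunction, and let $f:K\to\mathbb R$ be convex and lower semicontinuous. Suppose that (EP), with $\Phi(w,v)=\psi(w,v)+f(v)-f(w)$, has a nonempty solution set $S$. Then Algorithm (A), with $b=0$, has length at most $C(d,\theta)\operatorname{dist}(w_0,S)$.*

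*Likewise, the proximal sequences of an angle-bounded maximal monotone operator on $\mathbb R^d$ that has a zero have finite length.*

*Proof.* The bifunction $\Phi$ is standard, since $f$ is continuous on segments. It is $\theta$-cyclic, since the terms involving $f$ cancel around a cycle. Both statements follow from Lemma 2.5, Remark 2 and Theorem 3.4. $\square$

The auxiliary problem (2) requires one point to satisfy the inequalities for all $y$ at once. When there are finitely many bifunctions, they can instead be treated in turn. Let $\Phi_1,\dots,\Phi_m$ be standard bifunctions on sets $K_1,\dots,K_m\subset E$.

**Algorithm (B):**

*Step 0:* Choose $w_0\in E$ and $\rho_1,\dots,\rho_m>0$. Put $R_i=(I+\rho_iA_{\Phi_i})^{-1}$ and $R=R_m\circ\dots\circ R_1$. Set $n:=1$.

*Step 1:* Compute $w_n=Rw_{n-1}$ by solving the $m$ auxiliary problems in order. Increase $n$ by one and repeat Step 1.

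Even when each $\Phi_i$ comes from a convex function, $I-R$ is in general not a gradient. For linear projections, it is known that the numerical range of $I-R$ lies in a sector [12]. The next proof is a nonlinear version of that estimate.

**Corollary 2.** *Suppose that every $\Phi_i$ is $\theta$-cyclic and that $R$ has a fixed point. Then Algorithm (B) satisfies*
$$\sum_{n\ge1}|w_n-w_{n-1}|\le C(d,m,\theta)\operatorname{dist}(w_0,\operatorname{Fix}R).$$
*If the $m$ problems have a common solution, the limit is a common solution.*

*In particular, let $K_1,\dots,K_m\subset\mathbb R^d$ be nonempty closed convex sets, not necessarily intersecting. If $P_{K_m}\cdots P_{K_1}$ has a fixed point, then $w_n=(P_{K_m}\cdots P_{K_1})^nw_0$ satisfies this bound with a constant depending only on $d$ and $m$.*

*Proof.* Adding the firm nonexpansiveness inequalities of $R_1,\dots,R_m$ and using the Cauchy–Schwarz inequality gives (12) for $A=I-R$, with $\kappa=m$. This operator is monotone and continuous, hence maximal monotone.

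Take a triple of points with coefficient $X_0$. Let $X_i$ be the coefficient of its image under $R_i\circ\dots\circ R_1$, and put $G_i=X_{i-1}-X_i$. Then $(X_i,G_i)$ comes from three points of the graph of $\rho_iA_{\Phi_i}$. With $G=\sum_iG_i$, the pair $(X_0,G)$ comes from the corresponding three points of the graph of $A$. We have
$$\langle G,X_0\rangle=\sum_i\langle G_i,X_i\rangle+\sum_{l\le i}\langle G_i,G_l\rangle .$$
By Lemma 2.5(i), the first sum lies in the sector with constant $\sigma=\sqrt3(1+\theta)/(1-\theta)$. The second sum has real part $\frac12|G|^2+\frac12\sum|G_i|^2$, and its imaginary part has modulus at most $\frac{m-1}2\sum|G_i|^2$. So $A$ satisfies the three-point condition with constant $\max\{\sigma,m-1\}$. The length bound follows from Lemma 2.5(ii) and Theorem 3.4(b).

The limit $w$ is a fixed point of $R$. If $z$ is a common solution, the sum of the squares of the $m$ moves in the sweep starting at $w$ is at most $|w-z|^2-|Rw-z|^2=0$. Thus $w$ is fixed by every $R_i$. The statement on projections is the case $\Phi_i=0$. $\square$

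The last application uses the eigenvalue condition itself. It includes the matrix in the Example of Section 2, so it cannot be obtained from the three-point condition.

Let $f$ and $g$ be proper lower semicontinuous convex functions on $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$, and let $B:\mathbb R^{d_1}\to\mathbb R^{d_2}$ be linear. Denote the usual products and norms by $(\cdot\,|\,\cdot)$ and $\|\cdot\|$. The saddle points of $f(u)+(Bu\,|\,v)-g(v)$ are the zeros of the maximal monotone operator
$$A_0(u,v)=(\partial f(u)+B^\top v)\times(\partial g(v)-Bu).$$
For $\tau\ge0$ with $\tau\|B\|<1$, consider the iteration
$$T(w_{n-1}-w_n)\in\rho_nA_0w_n,\qquad T=\begin{pmatrix}I&-\tau B^\top\\-\tau B&I\end{pmatrix}. \tag{17}$$
For $\tau=0$ this is the proximal point method. For $\rho_n\equiv\tau>0$ it is the Chambolle–Pock method [7] with both step sizes equal to $\tau$, as observed in [15].

**Corollary 3.** *Suppose that $f$ is strongly convex with modulus $m>0$ and that the set $S$ of saddle points is nonempty. Then, in the norm defined by $T$, the sequence (17) has length at most $C\operatorname{dist}(w_0,S)$, where $C$ depends only on $d_1+d_2$ and $\|B\|/m$.*

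*Proof.* The operator $A=T^{-1}A_0$ is maximal monotone for the inner product defined by $T$. By Theorem 3.4, it suffices to show that it is $(2\|B\|/m)$-spectrally sectorial. The computation is of the kind used for saddle point matrices in [2].

Let $P=\operatorname{prox}_f\times\operatorname{prox}_g$ and $Z(u,v)=(B^\top v,-Bu)$. We apply Remark 1 to the parametrization
$$s\mapsto\big(Ps,\ T^{-1}(s-Ps+ZPs)\big).$$
Almost everywhere, $DP$ is block diagonal and symmetric. An eigenvalue $\mu$ satisfies
$$\xi-X+ZX=\mu TX,\qquad X=(X_1,X_2)=DP\,\xi\ne0 .$$
By the symmetry of $DP$, the numbers $a_j=(\xi_j-X_j\,|\,X_j)$ are real. Strong monotonicity of $\partial f$ and monotonicity of $\partial g$ give $a_1\ge m\|X_1\|^2$ and $a_2\ge0$. With $c=(B^\top X_2\,|\,X_1)$, the two components of the eigenvalue equation yield
$$a_1+c=\mu(\|X_1\|^2-\tau c),\qquad a_2-\bar c=\mu(\|X_2\|^2-\tau\bar c). \tag{18}$$
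Put $q=\|X_1\|^2+\|X_2\|^2-2\tau\operatorname{Re}c>0$. Adding the two equations gives
$$q\operatorname{Re}\mu=a_1+a_2\ge m\|X_1\|^2,\qquad q\operatorname{Im}\mu=2\operatorname{Im}c .$$

There is nothing more to prove if $\mu$ is real, so assume $\operatorname{Im}\mu\ne0$. The imaginary part of the first equation in (18) reads
$$(1+\tau\operatorname{Re}\mu)\operatorname{Im}c=(\|X_1\|^2-\tau\operatorname{Re}c)\operatorname{Im}\mu.$$
Substituting $\operatorname{Im}c=\frac q2\operatorname{Im}\mu$, we find that $\|X_1\|^2-\|X_2\|^2=\tau q\operatorname{Re}\mu\ge0$. Hence
$$q|\operatorname{Im}\mu|\le2\|B\|\|X_1\|^2\le\frac{2\|B\|}m\,q\operatorname{Re}\mu,$$
which completes the proof. $\square$

## 6. Concluding Remarks

For monotone equilibrium problems in finite dimensions and a symmetric auxiliary operator, we have shown that three properties are equivalent: a sector condition on the eigenvalues, a uniform length bound, and a uniform residual bound of order $1/\sum_{j\le n}\rho_j$. In this setting, the results compare with earlier work as follows:

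- Summability of the steps, obtained in [6] from strong monotonicity and a condition on the parameters, holds under the sector condition for arbitrary parameters and for solution sets that need not be singletons.
- The length bound of [10] for proximal sequences of convex functions is extended to nonpotential problems. By Theorem 4.1, the class obtained is the largest for which the bound is uniform under linear perturbations.
- The length bound of [4] for alternating projections is extended from two convex sets to the full sweeps over any finite number of them.

The necessity statement concerns the uniform bound; an individual orbit may have finite length without the sector condition. We have not optimized the constants, and nonsymmetric auxiliary operators are not covered.
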